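# The Exact Trade-off between Tangency Speed and Worst-Case Rate for Non-stationary Relaxed Projection Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Douglas–Rachford method (DR) is fast on a ball tangent to a line, but it spirals on two subspaces. The composed alternating relaxed projection algorithm (CARPA) of Shen and Liang damps the spiral and loses the speed at the tangency. We determine how far iteration-dependent parameters can reconcile the two behaviors. We consider generalized relaxed alternating projections whose three parameters vary arbitrarily in the nonexpansive range, subject to two sign conditions. This class contains CARPA and its non-stationary version.

Suppose that a parameter sequence solves the ball–line problem with error $O(\exp(-ck^\beta))$, where $0<\beta\le1$. We prove that, on one fixed pair of subspaces of a Hilbert space, the infeasibility produced by the same sequence is not $O(k^{-p})$ for any $p>(3-\beta)/4$. An error $o(1/k)$ at the tangency already excludes every $p>3/4$. These exponents are exact. For $a\in[0,2[$, CARPA with $\gamma_k=a/(k+2a+1)$ has infeasibility $O(k^{-(2+a)/4})$ on every pair of intersecting closed convex sets, and $a=1-\beta$ gives the required speed at the tangency.

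**Keywords.** Feasibility problem, Relaxed projection, Non-stationary iteration, Lower bound, Harmonic measure

## 1 Introduction

Let $X,Y$ be closed convex subsets of a real Hilbert space $\mathcal H$ with $X\cap Y\neq\emptyset$. We study the feasibility problem
$$
\text{find } x\in X\cap Y. \tag{1}
$$

Many algorithms for (1) store one vector and project once onto each set per iteration. Examples are the method of alternating projections (MAP), DR, relaxed averaged alternating reflections (RAAR) [13], Thao's relaxation of DR (DRAP) [18], and generalized relaxed alternating projections (GRAP) [9]. Shen and Liang [16] added CARPA and its non-stationary version, nsCARPA. Li, Wei and Zhang [10] extended both by further relaxation parameters.

The known rates depend on the geometry. For subspaces with Friedrichs angle $\theta_F>0$, DR has linear rate $\cos\theta_F$ [3], and tuned GRAP has rate $(1-\sin\theta_F)/(1+\sin\theta_F)$ [9]. Oracle lower bounds for linear problems appear in [1]. Without regularity, averaged iterations have residual $O(k^{-1/2})$ [11]. This exponent is sharp for DR [7], and variable relaxation of DR is studied in [15]. Momentum [6] or anchoring [12] gives infeasibility $O(1/k)$. For a line and an epigraph in the plane, the exact rates of MAP and DR are computed in [5].

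### 1.1 Motivation and contribution

The experiments in [16, Section 4] point in opposite directions. CARPA beats DR on two subspaces, while DR beats CARPA on a ball tangent to a line. On the second problem, varying the parameter $\gamma$ recovers much of the loss. This raises the question of whether a well-chosen parameter sequence can be fast in both situations.

We measure errors at $x_k=P_Xz_k$, where $z_k$ is the iterate. A method has *worst-case exponent* $p$ if $\operatorname{dist}(x_k,Y)=O(k^{-p})$ for every instance of (1) and every starting point. Table 1 answers the question for the class in Definition 3.1.

| Required error on the ball–line problem | Best worst-case exponent | Attained by Algorithm 1 with |
|---|---|---|
| linear convergence | $1/2$ | $a=0$ (DR) |
| $O(\exp(-ck^\beta))$, $0<\beta<1$ | $(3-\beta)/4$ | $a=1-\beta$ |
| $o(1/k)$ | $3/4$ | $a=1$ |
| $O(1/k)$, or no requirement | $1$ | any $a>2$ |

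*Table 1: The exact trade-off. The exponent jumps between the last two rows.*

The contributions are as follows.

- **A lower bound (Theorem 3.3).** No admissible parameter sequence improves on Table 1. We assume neither monotonicity nor convergence of the parameters. Moreover, a sequence with error $o(1/k)$ at the tangency cannot improve the linear rate of DR on two lines, for almost every angle below $\pi/4$.
- **A matching algorithm (Theorem 4.1 and Proposition 4.2).** CARPA with $\gamma_k=a/(k+2a+1)$ attains every row. For $a\ne2$, its worst-case exponent over all convex pairs is exactly $\min\{(2+a)/4,1\}$, with a constant independent of the dimension.

The exponents $1/2$ and $1$ are familiar from the work cited above. To our knowledge, the trade-off and the intermediate rates are new.

### 1.2 Paper organization

Section 2 collects the tools. Section 3 proves the lower bound, and Section 4 presents the algorithm that attains it. The convergence rate for general convex sets is derived in Appendix A.

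## 2 Mathematical background

The letters $c,C$ denote positive constants whose values may change from line to line.

**Operators.** Let $S\subset\mathcal H$ be nonempty, closed and convex, with projection $P_S$. Its normal cone at $u\in S$ is
$$N_S(u)=\{\nu:\langle\nu,u'-u\rangle\le0\ \text{ for all }u'\in S\}.$$

**Definition 2.1 (Relaxed projection).** For $r\in[-1,1]$, put $R_S^r=(1+r)P_S-r\,\mathrm{Id}$. We write $R_S=R_S^1$, so that $R_S^r=\frac{1-r}2\mathrm{Id}+\frac{1+r}2R_S$.

**Fact 2.2 ([4, Chapters 3 and 4]).** For every $z$ we have $z-P_Sz\in N_S(P_Sz)$. Each $R_S^r$ is nonexpansive and fixes every point of $S$.

**Harmonic measure.** Let $\Omega_\delta=\{\theta\in\mathbb C:|\theta|\le\delta,\ \operatorname{Im}\theta\ge0\}$. For $0<\tau<\delta$, let $\omega$ be the harmonic measure of this half-disc at $i\tau$. It is a probability measure on $\partial\Omega_\delta$.

**Fact 2.3 (see [14, Chapter 4]).** If $f$ is holomorphic near $\Omega_\delta$, then
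$$\log|f(i\tau)|\le\int\log|f|\,d\omega.$$
The semicircle has measure $\frac4\pi\arctan(\tau/\delta)$. On $]-\delta,\delta[$, the measure $\omega$ has a positive density. This density is bounded by the Poisson kernel of the half-plane, and hence by $1/(\pi\tau)$.

## 3 A lower bound for non-stationary relaxed projection algorithms

### 3.1 The class of algorithms and the main result

Consider the iteration
$$
z_{k+1}=(1-\lambda_k)z_k+\lambda_kR_Y^{s_k}R_X^{r_k}z_k,\qquad x_k=P_Xz_k. \tag{2}
$$

**Definition 3.1 (Admissible schedule).** A sequence $(\lambda_k,r_k,s_k)_{k\ge0}$ in $[0,1]\times[-1,1]^2$ is *admissible* if, for all $k$,
$$r_k\ge0\qquad\text{and}\qquad1-\lambda_k+\lambda_kr_ks_k\ge0.$$
Its *damping*, *accumulated damping* and *damping index* are
$$
\varepsilon_k=\tfrac12\lambda_k(1-r_ks_k)\in[0,\tfrac12],\qquad
D_k=-\sum_{j<k}\log(1-\varepsilon_j),\qquad
\ell=\liminf_{k\to\infty}\frac{D_k}{\log k}\in[0,\infty].
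$$

CARPA with parameters $\gamma\in[0,1]$ and $0<\mu\le2/(1+\gamma)$ corresponds to
$$
(\lambda,r,s)=\Big(\frac{\mu(1+\gamma)}2,\ 1,\ \frac{1-\gamma}{1+\gamma}\Big),\qquad \varepsilon=\frac{\mu\gamma}2. \tag{3}
$$
MAP is $(1,0,0)$ and relaxed DR is $(\lambda,1,1)$. For $\mu\in[0,1]$, RAAR is $(\frac12,1,2\mu-1)$ and DRAP is $(\frac1{1+\mu},\mu,\mu)$. All these steps are admissible, as is every GRAP step with $\lambda,r,s\in[0,1]$. A schedule may switch among them freely.

We use three test problems.

**(T) A ball tangent to a line.** In $\mathbb R^2$, let $X=\mathbb R\times\{0\}$ and let $Y$ be the closed unit disc centered at $(0,1)$. The only solution is $0$. Up to a rigid motion, this is the problem of [16, Section 4.2].

**(L$_\theta$) Two lines.** In $\mathbb R^2$, let $X=\mathbb R\times\{0\}$, $Y=\mathbb R(\cos\theta,\sin\theta)$ and $z_0=(1,0)$.

**(S) Two subspaces.** In $L^2(]0,\frac12[;\mathbb R^2)$, let
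$$
X=\{(g,0):g\in L^2\},\qquad Y=\{\theta\mapsto g(\theta)(\cos\theta,\sin\theta):g\in L^2\},\qquad
z_0(\theta)=\Big(\frac1{\sqrt\theta\,|\log\theta|},0\Big).
$$

**Definition 3.2 (Tangency order).** A schedule has *tangency order* $\beta\in[0,1]$ if, on (T), it satisfies
$$
\|x_k\|=\begin{cases}O(\exp(-ck^\beta))\ \text{ for some }c>0,&\beta>0,\\ o(1/k),&\beta=0,\end{cases}
$$
for at least one starting point $z_0=(\xi_0,\eta_0)$ with $\xi_0\ne0$, $\eta_0\ge0$ and $\|z_0\|<1$.

**Theorem 3.3 (Lower bound).** *Fix an admissible schedule.*

*(i) If it has tangency order $\beta\in[0,1]$, then on (S)*
$$\limsup_{k\to\infty}k^p\operatorname{dist}(x_k,Y)=\infty\qquad\text{for every }p>\frac{3-\beta}4.$$

*(ii) If it has tangency order $\beta\in[0,1]$, then for almost every $\theta\in\,]0,\pi/4[$, on (L$_\theta$),*
$$\limsup_{k\to\infty}\|x_k\|^{1/k}\ge\cos\theta.$$

*(iii) With no assumption on (T), the conclusion of (i) holds for every $p>1$.*

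The proof goes through the index $\ell$. Speed on (T) forces $\ell$ to be small, and a small $\ell$ forces slow convergence on subspaces.

### 3.2 Feasibility of a ball tangent to a line

**Proposition 3.4.** *An admissible schedule of tangency order $\beta$ has $\ell\le(1-\beta)/2$.*

*Proof.* Write $z_k=(\xi_k,\eta_k)$, and assume $\xi_0>0$ by symmetry. By Fact 2.2, $\|z_k\|$ is nonincreasing.

Suppose that $\eta_k\ge0$. The point $R_X^{r_k}z_k=(\xi_k,-r_k\eta_k)$ has distance
$$\rho_k=\sqrt{\xi_k^2+(1+r_k\eta_k)^2}\in[1,1+\|z_k\|]$$
from the center of $Y$. Put $B_k=\lambda_k(1+s_k)\in[0,2]$. Projecting radially in (2) gives
$$
\xi_{k+1}=\big(1-B_k(1-\rho_k^{-1})\big)\xi_k,\qquad
\eta_{k+1}=(1-2\varepsilon_k)\eta_k+B_k\Big(1-\frac{1+r_k\eta_k}{\rho_k}\Big).
$$
The last bracket lies in $[0,\xi_k^2/2]$. The factor multiplying $\xi_k$ is at least $(1-\|z_k\|)/(1+\|z_k\|)$. Since $\|z_0\|<1$, induction gives, for all $k$,
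$$
\xi_{k+1}\ge e^{-C\|z_k\|}\xi_k>0,\qquad 0\le\eta_{k+1}\le(1-2\varepsilon_k)\eta_k+\xi_k^2. \tag{4}
$$

Every tangency order implies $\xi_k=o(1/k)$. We use this to show that the term $\xi_k^2$ in (4) is negligible. Let $N=\lceil1/\|z_k\|\rceil$. Then $N\|z_k\|\le2$, so (4) yields $\xi_{k+N}\ge e^{-2C}\xi_k$. Hence
$$\frac{\xi_k}{\|z_k\|}\le N\xi_k\le e^{2C}(k+N)\xi_{k+N}\longrightarrow0.$$
It follows that $\|z_k\|\le2\eta_k$ for large $k$, and that $\xi_k^2=o(\eta_k/k)$.

Since $1-2\varepsilon_k\le(1-\varepsilon_k)^2$ and $(1-\varepsilon_k)^2\ge1/4$, we obtain
$$\eta_{k+1}\le(1-\varepsilon_k)^2\big(1+o(1/k)\big)\eta_k.$$
Therefore $\|z_k\|\le k^{o(1)}e^{-2D_k}$.

Suppose that $\ell>(1-\beta)/2$, and choose $\ell'$ strictly between these two values. Then $\|z_k\|\le k^{-2\ell'}$ for large $k$. By (4),
$$\log(\xi_0/\xi_k)\le C\sum_{j<k}\|z_j\|.$$
The right side is bounded if $\beta=0$, and it is $o(k^\beta)$ if $\beta>0$. Both cases contradict Definition 3.2. ∎

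### 3.3 Feasibility of two subspaces

Let $(u_k(\theta),v_k(\theta))$ be the iterate on (L$_\theta$). A schedule can make $u_k$ vanish at particular angles, so we estimate $u_k$ on average. We do this by continuing it to imaginary angles, where the iteration matrices have nonnegative entries.

For linear $X,Y$, step $k$ of (2) is the convex combination
$$\pi_0\mathrm{Id}+\pi_1R_X+\pi_2R_Y+\pi_3R_YR_X.$$
Omitting the index $k$, the weights are
$$
\pi_1=\tfrac\lambda4(1+r)(1-s),\qquad\pi_2=\tfrac\lambda4(1-r)(1+s),\qquad\pi_3=\tfrac\lambda4(1+r)(1+s),
$$
and $\pi_0=1-\pi_1-\pi_2-\pi_3\ge0$. Note that $\pi_1+\pi_2=\varepsilon_k$.

Put $\zeta_k^\pm=u_k\mp iv_k$ and $q=e^{-2i\theta}$. The reflection $R_X$ exchanges $\zeta^+$ and $\zeta^-$, while $R_Y$ maps $(\zeta^+,\zeta^-)$ to $(q\zeta^-,\zeta^+/q)$. Thus
$$
\begin{pmatrix}\zeta_{k+1}^+\\ \zeta_{k+1}^-\end{pmatrix}
=\begin{pmatrix}\pi_0+\pi_3q&\pi_1+\pi_2q\\ \pi_1+\pi_2/q&\pi_0+\pi_3/q\end{pmatrix}
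\begin{pmatrix}\zeta_k^+\\ \zeta_k^-\end{pmatrix},\qquad\zeta_0^\pm=1. \tag{5}
$$
This recursion defines $u_k=(\zeta_k^++\zeta_k^-)/2$ for all complex $\theta$. We divide out the undamped part of the motion by setting
$$
\varphi_k=\frac{\pi_0+\pi_3q}{1-\varepsilon_k}=1-t_k+t_kq,\qquad f_k=\frac{u_k}{\prod_{j<k}\varphi_j},
$$
where $t_k\in[0,1]$. For real $\theta$ we have $|\varphi_k|^2=1-4t_k(1-t_k)\sin^2\theta\ge\cos^2\theta$. Hence
$$
|u_k(\theta)|\ge\cos^k\theta\,|f_k(\theta)|,\qquad-\pi/4\le\theta\le\pi/4. \tag{6}
$$

**Lemma 3.5.** *Let $0<\tau<\delta\le\pi/4$ and $0\le J\le k$. Then $f_k$ is holomorphic near $\Omega_\delta$. With an absolute constant $C$,*
$$
\sup_{\Omega_\delta}\log|f_k|\le C\delta D_k,\qquad\log f_k(i\tau)\ge-(D_k-D_J)-4J\tau-\log2.
$$

*Proof.* On $\Omega_\delta$ we have $\operatorname{Re}q\ge0$, $|q|\ge1$ and $|q-1|\le C\delta$. Thus $|\varphi_j|^2\ge(1-t_j)^2+t_j^2\ge1/2$, which proves holomorphy. The same properties give
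$$|\pi_0+\pi_3/q|\le|\pi_0+\pi_3q|\qquad\text{and}\qquad|q|\le(1+C\delta)|\varphi_j|.$$
At step $j$, both absolute row sums in (5) are therefore at most
$$(1-\varepsilon_j)|\varphi_j|+\varepsilon_j|q|\le(1+C\delta\varepsilon_j)|\varphi_j|.$$
Since $\sum_{j<k}\varepsilon_j\le D_k$, the first bound follows.

At $\theta=i\tau$ we have $q=e^{2\tau}>1$. All entries in (5) are nonnegative, both row sums are at least $1/q$, and $\varphi_j\le q$. Hence $\zeta_J^+/\prod_{j<J}\varphi_j\ge q^{-2J}$. For the steps $j\ge J$, we use $\zeta_{j+1}^+\ge(1-\varepsilon_j)\varphi_j\zeta_j^+$. Together with $u_k\ge\zeta_k^+/2$, this gives the second bound. ∎

**Proposition 3.6.** *Let an admissible schedule have $\ell<\infty$. Then on (S),*
$$\operatorname{dist}(x_k,Y)\ge k^{-(1+\ell)/2-o(1)}$$
*along an infinite sequence of indices. Moreover, $\limsup_k|u_k(\theta)|^{1/k}\ge\cos\theta$ for almost every $\theta\in\,]0,\pi/4[$.*

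*Proof.* The projections in (S) act pointwise in $\theta$, so
$$
\operatorname{dist}(x_k,Y)^2=\int_0^{1/2}\frac{\sin^2\theta}{\theta\log^2\theta}\,|u_k(\theta)|^2\,d\theta. \tag{7}
$$
Throughout the proof, $k\to\infty$ along a sequence on which $D_k/\log k\to\ell$.

Apply Lemma 3.5 with $\delta=k^{-1/2}$, $\tau=\delta/\log k$ and $J=\lfloor\sqrt k\rfloor$. Because $\ell$ is a lower limit, $D_J\ge(\ell/2-o(1))\log k$. Consequently,
$$\sup_{\Omega_\delta}\log|f_k|\le o(1),\qquad\log f_k(i\tau)\ge-(\ell/2+o(1))\log k.$$

Let $E=\{\theta\in\mathbb R:\tau/\log k\le|\theta|\le\delta\}$. Fact 2.3 gives $\omega(E)\ge1-2/\log k$ and
$$\int_E\log|f_k|\,d\omega\ge-(\ell/2+o(1))\log k.$$
By the density bound and Jensen's inequality,
$$
\frac1{\pi\tau}\int_E|f_k|^2\,d\theta\ \ge\ \omega(E)\exp\Big(\frac2{\omega(E)}\int_E\log|f_k|\,d\omega\Big)\ \ge\ k^{-\ell-o(1)}.
$$
On $E$, (6) gives $|u_k|\ge|f_k|/2$. The function $u_k$ is even, by reflection in $X$. Both $\tau$ and the weight in (7), on the positive half of $E$, are at least $k^{-1/2-o(1)}$. Hence (7) is at least $k^{-1-\ell-o(1)}$, which proves the first claim.

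For the second claim, take $\delta=\pi/4$, $\tau=1/2$ and $J=0$. Lemma 3.5 bounds $\log|f_k|$ above by $CD_k$. With Fact 2.3, it also bounds $\int\log|f_k|\,d\omega$ below by $-D_k-\log2$. Therefore
$$\int\big|\log|f_k|\big|\,d\omega\le C(1+D_k)=O(\log k).$$
So $k^{-1}\log|f_k|\to0$ in $L^1(\omega)$. A further subsequence converges $\omega$-almost everywhere, and hence Lebesgue-almost everywhere on $]0,\pi/4[$. Now apply (6). ∎

*Proof of Theorem 3.3.* Proposition 3.4 gives $(1+\ell)/2\le(3-\beta)/4$. Parts (i) and (ii) then follow from Proposition 3.6.

For (iii), recursion (5) shows that $u_k$ is a convex combination of the powers $q^j$ with $|j|\le k$. Thus $|u_k(\theta)-1|\le2k\theta$ for $\theta>0$. Restricting (7) to $[\frac1{8k},\frac1{4k}]$ gives $\operatorname{dist}(x_k,Y)\ge c/(k\log k)$ for $k\ge2$. ∎

**Remark 3.7 (Adaptive rules).** An adaptive rule may produce different schedules on (T) and on (S), and Theorem 3.3 does not compare two such runs. However, neither problem depends on the schedule. On their Cartesian product, any rule with admissible values produces a single schedule, which acts on both factors. The trade-off then holds between the two factors, even if the rule knows the problem completely.

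The rule of [16, Algorithm 2] always gives $\sum_k|\gamma_k-\gamma^\star|<\infty$ for some $\gamma^\star$. If $\gamma^\star=0$, then $\ell=0$, and the resulting schedule has exponent at most $1/2$ on (S). If $\gamma^\star>0$, then $\ell=\infty$, and the schedule has no tangency order. The intermediate rows of Table 1 therefore need a different rule.

## 4 A non-stationary version of CARPA attaining the bound

By (3) and Proposition 3.4, the natural candidates have $\gamma_k\approx a/k$.

> **Algorithm 1: CARPA with harmonic damping**
>
> **Initial:** $z_0\in\mathcal H$ and $a\ge0$.
>
> **Repeat** for $k=0,1,\dots$, with $\gamma_k=a/(k+2a+1)$:
> $$x_k=P_Xz_k,\qquad y_k=P_Y(2x_k-z_k),\qquad z_{k+1}=y_k+(1-\gamma_k)(z_k-x_k).$$

This is CARPA with $\mu=1$. The schedule is admissible and has $\ell=a/2$.

**Theorem 4.1 (Worst-case rate).** *Let $a\ge0$, $a\ne2$, and put $p_a=\min\{(2+a)/4,1\}$. There is a constant $C_a$, depending only on $a$, such that on every instance of (1), Algorithm 1 satisfies*
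$$
\operatorname{dist}(x_k,Y)\le\|x_k-y_k\|\le C_a\,\frac{\operatorname{dist}(z_0,X\cap Y)}{k^{p_a}},\qquad k\ge1.
$$
*On (S), $\operatorname{dist}(x_k,Y)$ is not $O(k^{-p})$ for any $p>p_a$.*

The last assertion follows from Proposition 3.6 and Theorem 3.3(iii). The upper bound is proved in Appendix A.

We next treat the tangency. The following statement covers (T) with $\sigma=1/2$.

**Proposition 4.2 (Rate at a tangency).** *Let $X=\{\nu\}^\perp$ with $\|\nu\|=1$. Let $Y$ be closed and convex with $0\in Y$. Suppose that for some $\sigma>0$,*
$$\langle\nu,y\rangle\ge\sigma\|P_Xy\|^2\qquad\text{for all }y\in Y.$$
*If $\langle\nu,z_0\rangle\ge0$, then Algorithm 1 satisfies*
$$
\|x_k\|=\begin{cases}O(\exp(-ck^{1-a}))\ \text{ for some }c>0,&0\le a<1,\\ o(1/k),&a=1,\\ O(1/k),&a>1.\end{cases}
$$

*Proof.* Write $z_k=x_k+\eta_k\nu$. Then $y_k=x_{k+1}+v_k\nu$, where
$$v_k\ge\sigma\|x_{k+1}\|^2,\qquad\eta_{k+1}=(1-\gamma_k)\eta_k+v_k\ge0.$$
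Since $0\in Y$, we have $\langle2x_k-z_k-y_k,y_k\rangle\ge0$. This reads $\langle x_k-x_{k+1},x_{k+1}\rangle\ge(\eta_k+v_k)v_k$, and it implies
$$
(1+\sigma\eta_k)\|x_{k+1}\|\le\|x_k\|. \tag{8}
$$
If some $x_k$ vanishes, so do all later ones. Otherwise $\eta_1>0$, and we distinguish three cases.

- **Case $a<1$.** We have $\eta_k\ge\eta_1\prod_{1\le j<k}(1-\gamma_j)\ge ck^{-a}$. Multiplying the inequalities (8) gives the claim.
- **Case $a=1$.** The sequence $(k+2)\eta_k$ has increments $(k+3)v_k\ge0$. If it is bounded, then $\sum_kk\|x_k\|^2<\infty$, and monotonicity of $\|x_k\|$ gives $\|x_k\|=o(1/k)$. If it is unbounded, then $\sigma\eta_k\ge2/k$ eventually, and (8) gives $\|x_k\|=O(k^{-2})$.
- **Case $a>1$.** Keeping the contributions of the $v_j$ with $k/2\le j<k$ gives $\eta_k\ge ck\|x_k\|^2$ for $k\ge2$. By (8), $\|x_{k+1}\|^{-2}\ge\|x_k\|^{-2}+2\sigma ck$. Summing proves the claim. ∎

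**Corollary 4.3 (Exact trade-off).** *For $\beta\in[0,1]$, the largest worst-case exponent among admissible schedules of tangency order $\beta$ is $(3-\beta)/4$. Algorithm 1 attains it with $a=1-\beta$. Among all admissible schedules, the largest exponent is $1$. Every $a>2$ attains it, together with error $O(1/k)$ on (T) when $\eta_0\ge0$.*

*Proof.* Combine Theorem 3.3, Theorem 4.1 and Proposition 4.2. ∎

**Remark 4.4 (Relation with existing work).** Slow examples assembled from planes with angles tending to zero appear in [3, 7]. Problem (S) is a continuous version of them. Potential theory is a standard tool for polynomial iterations [8]. Damping of order $1/k$, and the loss of rate below a critical coefficient, are known for Nesterov's method [2, 17]. Lemma A.2 below, which combines normal-cone inequalities from different iterations, is in the spirit of the multipliers of Zames and Falb [19].

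## 5 Conclusions

Within the class of Definition 3.1, one parameter sequence cannot combine the speed of DR at a tangency with the best worst-case rate. The attainable exponents are those of Table 1, and CARPA with harmonic damping realizes all of them. In particular, the additional parameters of GRAP do not improve the trade-off.

The lower bound determines exponents rather than constants, and it holds along a subsequence of iterations. It does not cover methods that store extra vectors or violate the two sign conditions.

## Appendix A. Convergence rate for two convex sets

We prove the upper bound in Theorem 4.1. The case $z_0\in X\cap Y$ is trivial. After translating and scaling, assume that $0\in X\cap Y$ and $\|z_0\|=\operatorname{dist}(z_0,X\cap Y)=1$. All constants below depend only on $a$. Put
$$w_k=z_k-x_k\in N_X(x_k),\qquad n_k=x_k-w_k-y_k\in N_Y(y_k).$$
Then
$$
d_k:=x_k-y_k=w_k+n_k,\qquad z_{k+1}=z_k-d_k-\gamma_kw_k. \tag{9}
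$$
By Fact 2.2, $\|z_k\|\le1$, $\|w_k\|\le1$ and $\|d_k\|\le2$. We write $\Delta$ for the forward difference.

Section 3.3 suggests that the slowest motion at time $k$ has period about $\sqrt k$. We therefore bound the gap averaged over about $\sqrt k$ steps, and then compare it with the gap itself.

### A.1 Two basic inequalities

**Lemma A.1.** *The sequence $\|d_k\|$ is nonincreasing, and $\sum_{k\ge K}\|\Delta d_k\|^2\le3\|d_K\|^2$ for every $K$.*

*Proof.* Put $b=1-\gamma_k$ and $v=w_{k+1}-bw_k=y_k-x_{k+1}$. Then
$$\Delta x_k=-(d_k+v),\qquad\Delta y_k=-(d_{k+1}+v).$$
The normal-cone inequalities for $X$ give $\langle v,\Delta x_k\rangle\ge0$. Thus $\langle d_k,v\rangle\le-\|v\|^2$, and so $\|v\|\le\|d_k\|$.

Those for $Y$ give $\langle n_{k+1}-bn_k,\Delta y_k\rangle\ge0$, that is, $\langle d_{k+1}-bd_k-v,\,d_{k+1}+v\rangle\le0$. Therefore
$$\|d_{k+1}\|^2-b\langle d_k,d_{k+1}\rangle\le\|v\|^2+b\langle d_k,v\rangle\le\gamma_k\|d_k\|^2.$$
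Equivalently,
$$(1-\gamma_k)\|\Delta d_k\|^2\le(1+\gamma_k)\big(\|d_k\|^2-\|d_{k+1}\|^2\big).$$
Both claims follow because $\gamma_k\le1/2$. ∎

Fix an integer $h\ge2$, and set $\kappa=1/h$ and $k_0=\lceil(4a+8)h\rceil$. For $k\ge k_0$,
$$
\gamma_k\le\frac\kappa4,\qquad0\le\gamma_k-\gamma_{k+1}\le\frac{\gamma_k}k,\qquad\Big(1+\frac1k\Big)^2(1-\kappa)\le1-\frac\kappa2. \tag{10}
$$
For any sequence $(u_k)$ in $\mathcal H$, define its running average by
$$\bar u_{k_0}=0,\qquad\bar u_{k+1}=(1-\kappa)\bar u_k+\kappa u_{k+1}.$$
An averaged normal need not be normal at the averaged point. The next lemma controls the defect.

**Lemma A.2.** *Let $S\ni0$ be closed and convex, and let $u_k\in S$ and $\nu_k\in N_S(u_k)$. Put*
$$M_k^S=\sup_{u\in S}\langle\bar\nu_k,u-\bar u_k\rangle.$$
*Then $M^S_{k_0}=0$ and $0\le M_k^S<\infty$. For all $k\ge k_0$ and $t\in[0,\kappa]$,*
$$
\langle\Delta\bar\nu_k+t\bar\nu_k,\Delta\bar u_k\rangle\ge(\kappa-t)\Big(\frac{M_{k+1}^S}{1-\kappa}-M_k^S\Big).
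$$

*Proof.* We have $\bar u_k\in S$, so $M_k^S\ge0$. Splitting the supremum gives
$$M_{k+1}^S\le(1-\kappa)\big(M_k^S-\langle\bar\nu_k,\Delta\bar u_k\rangle\big)+\kappa\langle\nu_{k+1},u_{k+1}-\bar u_{k+1}\rangle.$$
Since $\kappa(u_{k+1}-\bar u_{k+1})=(1-\kappa)\Delta\bar u_k$, the right side equals
$$(1-\kappa)\big(M_k^S+\kappa^{-1}\langle\Delta\bar\nu_k,\Delta\bar u_k\rangle\big).$$
This proves finiteness by induction, and it proves the inequality for $t=0$. For $t=\kappa$, the left side of the inequality is $\kappa^2\langle\nu_{k+1},u_{k+1}-\bar u_k\rangle\ge0$. Both sides are affine in $t$, so the general case follows. ∎

### A.2 The averaged gap

**Lemma A.3.** *Let $a\ne2$ and $\psi_k=h^{-1}(h/k)^{\min\{a/2,1\}}$. Then $\|\bar d_k\|\le C\psi_k$ for $k_0\le k\le512h^2$.*

*Proof.* We proceed in three steps.

**i) The averaged iteration.** Define $e_k$ by
$$\Delta\bar z_k=-\bar d_k-\gamma_k\bar w_k-e_k.$$
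By (9),
$$e_{k_0}=-\kappa z_{k_0+1},\qquad e_{k+1}=(1-\kappa)\big(e_k+(\gamma_k-\gamma_{k+1})\bar w_k\big).$$
Thus (10) gives $(k+1)^2\|e_{k+1}\|\le(1-\kappa/2)(k^2\|e_k\|+a)$. It follows that $\|e_k\|\le Ch/k^2$, and then that $\|\Delta e_k\|\le C/k^2$.

Put $g_k=\frac{\gamma_k}2\bar w_k+e_k$. Using $\|\Delta\bar z_k\|\le2/h$, $\|\Delta\bar w_k\|\le2/h$ and $k\ge h$, we obtain
$$
\|\bar d_k\|\le\frac Ch,\qquad\|g_k\|\le\frac Ck,\qquad\|\Delta g_k\|\le\frac C{hk}, \tag{11}
$$
$$
\frac{\gamma_k}2\big(\Delta\bar w_k+\gamma_k\bar w_k+e_k\big)=\Delta g_k+O(k^{-2}). \tag{12}
$$

**ii) An energy inequality.** Apply Lemma A.2 to $(X,x_k,w_k)$ and to $(Y,y_k,n_k)$, both with $t=\gamma_k/2$. Put $M_k=M_k^X+M_k^Y$, $m_k=2\kappa-\gamma_k$, and
$$I_k=\langle\Delta\bar w_k+\tfrac{\gamma_k}2\bar w_k,\Delta\bar x_k\rangle+\langle\Delta\bar n_k+\tfrac{\gamma_k}2\bar n_k,\Delta\bar y_k\rangle.$$
Adding the two inequalities gives
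$$
2I_k\ge m_k\Big(\frac{M_{k+1}}{1-\kappa}-M_k\Big). \tag{13}
$$

To evaluate $I_k$, substitute $\bar n_k=\bar d_k-\bar w_k$, $\Delta\bar x_k=\Delta\bar y_k+\Delta\bar d_k$, and
$$\Delta\bar y_k=-\bar d_{k+1}-(\Delta\bar w_k+\gamma_k\bar w_k+e_k).$$
The terms $\langle\Delta\bar w_k,\Delta\bar d_k\rangle$ cancel, leaving
$$
I_k=-\langle\Delta\bar d_k+\tfrac{\gamma_k}2\bar d_k,\bar d_{k+1}\rangle-\langle\Delta\bar d_k,g_k\rangle-\tfrac{\gamma_k}2\langle\bar d_k,\Delta\bar w_k+\gamma_k\bar w_k+e_k\rangle.
$$
Let $V_k=\|\bar d_k\|^2+2\langle\bar d_k,g_k\rangle$. By (12), the last identity becomes
$$
\Delta V_k+2I_k=-\gamma_k\|\bar d_k\|^2-\|\Delta\bar d_k\|^2+\langle\Delta\bar d_k,2\Delta g_k-\gamma_k\bar d_k\rangle+O\big(\|\bar d_k\|/k^2\big).
$$
By (11), the second and third terms on the right sum to at most
$$\tfrac14\|2\Delta g_k-\gamma_k\bar d_k\|^2\le C/(hk)^2.$$
Also $\gamma_k\|\bar d_k\|^2=\gamma_kV_k+O(\|\bar d_k\|/k^2)$. Hence
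$$
V_{k+1}+2I_k\le(1-\gamma_k)V_k+\frac C{k^2}\big(\|\bar d_k\|+h^{-2}\big). \tag{14}
$$

Define $\mathcal E_k=V_k+m_kM_k/(1-\gamma_k)$, so that $\mathcal E_{k_0}=0$. By (10), $m_{k+1}\le(1+1/k)m_k$, and therefore
$$\frac{m_{k+1}}{1-\gamma_{k+1}}\le\frac{m_k}{1-\kappa}.$$
Combining this with (13) and (14) yields
$$
\mathcal E_{k+1}\le(1-\gamma_k)\mathcal E_k+\frac C{k^2}\big(\|\bar d_k\|+h^{-2}\big). \tag{15}
$$

**iii) Solving the recursion.** We have
$$\|\bar d_k\|^2\le2V_k+4\|g_k\|^2\le2\mathcal E_k+C/k^2.$$
Moreover, $\prod_{j<i<k}(1-\gamma_i)\le C(j/k)^a$. Thus (15) gives
$$
\|\bar d_k\|^2\le\frac C{k^2}+\frac C{k^a}\sum_{j=k_0}^{k-1}j^{a-2}\big(\|\bar d_j\|+h^{-2}\big). \tag{16}
$$
In the stated range, $1/j\le\psi_j$ and $h^{-2}\le512/j\le512\psi_j$. In addition,
$$k^{-a}\sum_{j=k_0}^{k-1}j^{a-2}\psi_j\le C\psi_k^2.$$
For $a<2$, this follows from $\sum_{j\ge h}j^{a/2-2}\le Ch^{a/2-1}$. For $a>2$, it follows from $\sum_{1\le j<k}j^{a-3}\le Ck^{a-2}$.

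Let $Q$ be the maximum of $\|\bar d_k\|/\psi_k$ over the stated range. Then (16) gives $Q^2\le C(1+Q)$, so $Q\le C$. ∎

### A.3 Removing the average

Let $K$ be an integer and take $h=\lfloor\sqrt K/8\rfloor$. There is a $K_0$, depending only on $a$, such that for $K\ge K_0$ we have $h\ge2$ and $k_0\le K\le2K\le512h^2$. Lemma A.3 then gives
$$
\|\bar d_k\|\le CK^{-p_a},\qquad K\le k\le2K. \tag{17}
$$

The difference $\tilde d_k=d_k-\bar d_k$ satisfies $\tilde d_{k+1}=(1-\kappa)(\tilde d_k+\Delta d_k)$. By convexity of the squared norm,
$$\|\tilde d_{k+1}\|^2\le(1-\kappa)\|\tilde d_k\|^2+h\|\Delta d_k\|^2.$$
Summing and using Lemma A.1, we get
$$
\sum_{k=K}^{2K-1}\|\tilde d_k\|^2\le h\|\tilde d_K\|^2+3h^2\|d_K\|^2\le2h\|\bar d_K\|^2+4h^2\|d_K\|^2.
$$
Since $\|d_k\|$ is nonincreasing and $8h^2/K\le1/8$, this bound and (17) imply
$$
\|d_{2K}\|^2\le\frac2K\sum_{k=K}^{2K-1}\big(\|\tilde d_k\|^2+\|\bar d_k\|^2\big)\le\frac18\|d_K\|^2+CK^{-2p_a}.
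$$

Put $G_K=K^{2p_a}\|d_K\|^2$. As $p_a\le1$, we have $G_{2K}\le G_K/2+C$. Hence $G_K$ is bounded along $K=2^jK_0$ by a constant depending only on $a$. The monotonicity of $\|d_k\|$ and the bound $\|d_k\|\le2$ extend this to all $k\ge1$. This completes the proof of Theorem 4.1. ∎

## References

1. *An exchange law and the cost of unknown angles for Douglas–Rachford projection oracles.* arXiv:2612.48343.
2. H. Attouch, Z. Chbani and H. Riahi. Rate of convergence of the Nesterov accelerated gradient method in the subcritical case $\alpha\le3$. *ESAIM Control Optim. Calc. Var.* 25, 2019.
3. H. H. Bauschke, J. Y. Bello Cruz, T. T. A. Nghia, H. M. Phan and X. Wang. The rate of linear convergence of the Douglas–Rachford algorithm for subspaces is the cosine of the Friedrichs angle. *J. Approx. Theory* 185, 2014.
4. H. H. Bauschke and P. L. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces.* Springer, 2011.
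5. H. H. Bauschke, M. N. Dao, D. Noll and H. M. Phan. Proximal point algorithm, Douglas–Rachford algorithm and alternating projections: a case study. arXiv:1501.06603.
6. A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.* 2, 2009.
7. D. Davis and W. Yin. Convergence rate analysis of several splitting schemes. arXiv:1406.4834.
8. T. A. Driscoll, K.-C. Toh and L. N. Trefethen. From potential theory to matrix iterations in six steps. *SIAM Rev.* 40, 1998.
9. M. Fält and P. Giselsson. Optimal convergence rates for generalized alternating projections. arXiv:1703.10547.
10. X. Li, Y. Wei and H. Zhang. Generalized composed alternating relaxed projection algorithm for two-set feasibility problem. arXiv:2604.17276.
11. J. Liang, J. Fadili and G. Peyré. Convergence rates with inexact non-expansive operators. *Math. Program.* 159, 2016.
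12. F. Lieder. On the convergence rate of the Halpern-iteration. *Optim. Lett.* 15, 2021.
13. D. R. Luke. Relaxed averaged alternating reflections for diffraction imaging. *Inverse Problems* 21, 2005.
14. T. Ransford. *Potential Theory in the Complex Plane.* Cambridge University Press, 1995.
15. M. Santamaria. Sharp convergence of extended Douglas–Rachford splitting with variable relaxation. arXiv:2611.29137.
16. Y. Shen and J. Liang. A composed alternating relaxed projection algorithm for feasibility problem. arXiv:2504.11313.
17. W. Su, S. Boyd and E. J. Candès. A differential equation for modeling Nesterov's accelerated gradient method: theory and insights. *J. Mach. Learn. Res.* 17, 2016.
18. N. H. Thao. A convergent relaxation of the Douglas–Rachford algorithm. *Comput. Optim. Appl.* 70, 2018.
19. G. Zames and P. L. Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM J. Control* 6, 1968.
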